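\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{assumption}{\textbf{Assumption}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\begin{document}
\title{Stretched-Exponential Memory Effects in the Escape from a Quadratic Minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fractional Brownian motion (FBM) has been proposed as a model of gradient noise with memory, but the law of the resulting escape time from a minimum is poorly understood. We determine the first two terms of its logarithmic tail for a quadratic loss with positive definite Hessian and constant nondegenerate noise. The dimension is arbitrary, momentum is allowed, and the region to be left is closed and convex. If the Hurst parameter satisfies $H<1/2$ and the minimum is interior to the region, the log-probability of surviving until time $T$ is $-\lambda T+cT^{2H}+o(T^{2H})$. If $H>1/2$ and the region is bounded, it is $-\lambda T-cT^{2-2H}+o(T^{2-2H})$, and $\lambda$ does not depend on where the minimum lies. One convex function determines both $\lambda$ and $c$. For a bounded region, $c$ is positive for every admissible position of the minimum but one. For a half-space and $H<1/2$, it is always positive. In these cases the tail is not an exponential times a power, as had been proposed. Short- and long-range memory each contribute a stretched exponential, and their signs are opposite.
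\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{reservoir} can fail in two ways: it can overflow, and it can run dry. Hurst \cite{hurst} found that the storage needed to avoid both failures depends on the memory of the inflow as well as on its variance. A decade earlier, Kramers \cite{kramers} had asked how long a particle survives in a potential well before noise drives it out. Without memory, the probability of survival decays exponentially in time. This study concerns what memory does to that law.

The question entered machine learning through continuous-time models of stochastic gradient descent (SGD). Gaussian noise leads to an Ornstein--Uhlenbeck (OU) process near a minimum \cite{mandt}, and heavy-tailed noise leads to a L\'evy-driven equation \cite{simsekli}. Tan, Zhang, and Liu \cite{tan} proposed FBM instead. For a one-dimensional quadratic loss with curvature $a$, they stated that the density of the first passage time has order
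\begin{equation}
t^{2H-2}e^{-at},\qquad t\to\infty. \label{eq:claim}
\end{equation}
Escape under fractional noise has also been studied in statistical physics \cite{sliusarenko} and in optimization with injected noise \cite{lucchi}.

The closest rigorous results concern stationary Gaussian processes. Feldheim, Feldheim, and Mukherjee \cite{ffm} proved that the probability of staying on one side of a level has an exponential rate when the spectral density at the origin is positive or infinite. For an interval symmetric about the mean, a rate exists by subadditivity. Spectral singularities can change the leading order of one-sided probabilities \cite{dembo,ffn}. For FBM itself, exact asymptotics are known for one-sided persistence \cite{monch,hashorva} and for small balls in $L^2$ \cite{chigansky}.

\subsection{Issues}
The first issue is the derivation of \eqref{eq:claim}. It integrates the density of the unstopped process over the region. This gives the probability of being inside at time $t$, which differs from the probability of never having left.

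The second issue is symmetry. A minimum is seldom at the center of the region around it, and the usual correlation inequalities then do not apply. Even the existence of an exponential rate for asymmetric intervals is left open in \cite[Remark 8]{ffm}. Moreover, the one-sided theorem of \cite{ffm} excludes a spectral density that vanishes at the origin. That is exactly the case of short-range memory, $H<1/2$.

The third issue is that a rate alone does not show memory, since a Markov process has one too. The effect must be sought in the next term. We know of no earlier determination of that term for the fractional OU process.

\subsection{Contributions}
Let $p(T)$ be the probability of staying in a closed convex set $D$ until time $T$. We assume a quadratic loss with positive definite Hessian $A$ and minimum $y$, and a constant invertible noise matrix $\sigma$. We construct a convex function $\Lambda$, independent of $y$, and prove the following.
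\begin{enumerate}
\item If $H<1/2$ and $y$ is interior to $D$, then
\[
\log p(T)=-\Lambda(y)T+\tfrac12|\sigma^{\top}A^{-1}\mu|^2T^{2H}+o(T^{2H}).
\]
Here $\mu=\nabla\Lambda(y)$, or a specified subgradient if the gradient does not exist.
\item If $D$ is bounded, $\Lambda$ has a unique minimizer $m_D$. If also $H>1/2$, then for every $y$,
\begin{align*}
\log p(T)={}&-\Lambda(m_D)T+o(T^{2-2H})\\
&-\tfrac12\kappa_H|\sigma^{-1}A(m_D-y)|^2T^{2-2H},
\end{align*}
with an explicit constant $\kappa_H>0$.
\item For bounded $D$, the second term vanishes only when $y=m_D$. For a half-space and $H<1/2$, it never vanishes.
\end{enumerate}
The results allow momentum, and they hold for both a deterministic and a stationary start. In particular, they answer the two-sided barrier question of \cite{ffm} for the stationary fractional OU process: for all bounded intervals if $H>1/2$, and for all intervals with the mean in their interior if $H<1/2$. We do not address the general conjecture made there.

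The proof writes $-\log p(T)$ as the cost of a stochastic control and separates the control into its mean and its fluctuation. The main step shows that the fluctuation cost is additive in time up to $O(\log^2T)$, despite the memory. The stretched exponential then comes from the mean alone.

Several ingredients have precedents. Controls are a known route to Gaussian convexity inequalities \cite{boue,lehec}. Centering replaces symmetry in the work of Nakamura and Tsuji on Gaussian correlation \cite{nakamura}. The cost of a macroscopic shift of a long-range Gaussian field is a capacity, as in \cite{bolthausen}. Our partition of unity is modeled on localization for Schr\"odinger operators \cite{cycon}.

Section II collects the tools, and Section III states the results. Section IV works out examples, and Section V concludes. Complete proofs are in the appendices.

\section{Preliminaries}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$ in time, and $|\cdot|$ for the Euclidean norm. Let $I^\beta$ be convolution with $t_+^{\beta-1}/\Gamma(\beta)$, understood as a distribution if $\beta\le0$. Its Laplace symbol is $z^{-\beta}$. Put $\alpha=H-1/2$.

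\begin{definition}
Let $W$ be a two-sided Brownian motion in $\R^d$. FBM with Hurst parameter $H$ is the process \cite{mvn}
\[
B^H_t=\frac{c_H}{\Gamma(1+\alpha)}\int\big[(t-s)_+^\alpha-(-s)_+^\alpha\big]\dd W_s,
\]
where $c_H>0$ gives each coordinate variance $|t|^{2H}$. In short, $\dot B^H=c_HI^\alpha\dot W$.
\end{definition}

\emph{\textbf{Variance and energy}.} For scalar functions, define
\begin{align*}
\mathcal V(h)&=\frac{c_H^{2}}{2\pi}\int|\omega|^{-2\alpha}|\hat h(\omega)|^2\dd\omega,\\
\mathcal E(f)&=\frac{c_H^{-2}}{2\pi}\int|\omega|^{2\alpha}|\hat f(\omega)|^2\dd\omega .
\end{align*}
Thus $\mathcal V(h)$ is the variance of one coordinate of $\int h\,\dd B^H$. In each regime we use a pair $(h_*,f_*)$ with $\hat f_*=c_H^2|\omega|^{-2\alpha}\hat h_*$, so that $\mathcal E(f_*)=\mathcal V(h_*)=\int h_*f_*$.

For $H<1/2$, take $h_*=\one_{[0,1]}$. Then
\[
f_*(t)=H\big(\operatorname{sgn}(t)|t|^{2H-1}+\operatorname{sgn}(1-t)|1-t|^{2H-1}\big).
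\]
This function is positive on $(0,1)$, and $\mathcal E(f_*)=\int_0^1f_*=1$.

For $H>1/2$, take
\[
h_*(t)=\frac{(t(1-t))^{-\alpha}\one_{(0,1)}(t)}{2H\,\Gamma(1-\alpha)\Gamma(1+\alpha)}.
\]
Then $f_*(t)=H(2H-1)\int|t-s|^{2H-2}h_*(s)\dd s$ equals $1$ on $(0,1)$ \cite{norros}, and lies in $[0,1]$ elsewhere. Hence $\mathcal E(f_*)=\mathcal V(h_*)=\int h_*=\kappa_H$, where
\[
\kappa_H=\frac{\Gamma(3/2-H)}{2H\,\Gamma(3-2H)\,\Gamma(H+1/2)}.
\]

\emph{\textbf{Controls}.} Let $J$ be an interval bounded above. A \emph{control} on $J$ is a process $v$ that is progressively measurable for the increments of $W$ within $J$ and has finite cost
\[
c(v)=\tfrac12\E\|v\|^2 .
\]
Controls form a Hilbert space. A control is \emph{centered} if $\E v=0$. It is \emph{regular} if it is centered and
\begin{equation}
\E\langle k,\dot W+v\rangle^2\le\|k\|^2\quad\text{for all }k\in L^2(J;\R^d). \label{eq:regular}
\end{equation}

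\begin{lemma}\label{lem:control}
Let $X=x+\mathsf L\dot W$ be a continuous Gaussian process on a compact interval, where $x$ is deterministic and $\mathsf L$ maps $L^2(J;\R^d)$ boundedly to continuous paths. For every closed convex set of paths $\mathcal C$,
\[
-\log\PP(X\in\mathcal C)=\inf\{c(v):X+\mathsf Lv\in\mathcal C\text{ a.s.}\}.
\]
If this value is finite, the infimum is attained. At a minimizer, $\dot W+v$ has the law of $\dot W$ given $X\in\mathcal C$, and $v-\E v$ is regular.
\end{lemma}

This is a form of the Bou\'e--Dupuis formula. Appendix \ref{app:control} derives it.

\section{Methodology}
For the loss $\mathcal L(w)=\frac12(w-y)^\top A(w-y)$, consider
\begin{equation}
\rho\ddot w_t+\dot w_t=-A(w_t-y)+\sigma\dot B^H_t. \label{eq:sde}
\end{equation}
The case $\rho=0$ is the fractional OU model of \cite{tan}, and $\rho>0$ adds momentum.

\begin{assumption}\label{ass}
The Hurst parameter lies in $(0,1)\setminus\{1/2\}$, and $\rho\ge0$. The matrix $A$ is symmetric and positive definite, and $\sigma$ is constant and invertible. The set $D\ne\R^d$ is closed and convex, with nonempty interior. The solution of \eqref{eq:sde} is either stationary, or starts at a deterministic $w_0\in\operatorname{int}D$, with zero velocity if $\rho>0$.
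\end{assumption}

This assumption is in force from now on. Define
\[
p(T)=\PP(w_t\in D\text{ for all }t\in[0,T]).
\]
The first passage time $\tau=\inf\{t\ge0:w_t\notin D\}$ satisfies $p(T+1)\le\PP(\tau>T)\le p(T)$. All our expansions therefore hold for $\PP(\tau>T)$ too.

Put $P(z)=(\rho z^2+z)\mathrm I+A$, which is invertible for $\operatorname{Re}z\ge0$. Let $g$ and $q$ be the causal kernels with Laplace transforms
\[
c_Hz^{-\alpha}P(z)^{-1}\sigma\quad\text{and}\quad c_H^{-1}z^{\alpha}\sigma^{-1}P(z).
\]
They are convolution inverses. The kernel $g$ is square integrable, and so is $g'$ if $\rho>0$. The stationary solution is $y+g*\dot W$; see \cite{cheridito} for $\rho=0$.

\subsection{Escape Rate Analysis}
We first measure the cost of confining the fluctuations when the mean is prescribed at no charge.

\begin{definition}
A \emph{piece} on a compact interval $J$, with continuous deterministic \emph{profile} $m(\cdot)$, is a centered control $v$ on $J$ such that almost surely
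\[
m(t)+\big(g*[\one_J(\dot W+v)]\big)(t)\in D\quad\text{for all }t\in J .
\]
For $m\in\R^d$, let $\psi_S(m)$ be the infimum of the costs of pieces on $[0,S]$ with constant profile $m$, with $\inf\emptyset=\infty$. Set
\[
\Lambda(m)=\sup_{S>0}\psi_S(m)/S .
\]
\end{definition}

The function $\Lambda$ does not involve $y$ or the initial condition. Translating $D$ translates $\Lambda$.

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $J=[s,s+\ell]$ with $\ell\ge3$, put
\[
\chi_J(t)=\chi(t-s)-\chi(t-s-\ell+1),\qquad m_J=\frac{\int\chi_Jm\,\dd t}{\ell-1}.
\]
Since $\int\chi_J=\ell-1$, the vector $m_J$ is an average of the profile.

\begin{lemma}\label{lem:key}
\begin{enumerate}
\item If $\Lambda(m)<\infty$, every compact interval $J$ carries a regular piece with constant profile $m$ and cost at most $|J|\Lambda(m)$.
\item Every regular piece $v$ on an interval $J$ of length $\ell\ge3$, with any profile $m(\cdot)$, satisfies
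\[
(\ell-1)\Lambda(m_J)\le c(v)+C\log\ell\,\log(2+c(v)).
\]
The constant $C$ does not depend on $D$, $J$, or $v$.
\end{enumerate}
\end{lemma}

The complete proof is in Appendix \ref{app:key}.
\begin{IEEEproof}[Sketch of Proof]
Repeat the piece periodically, and blend neighboring copies by a partition of unity. Convexity keeps the blend in $D$. The extra control needed to produce the blend is a commutator, whose cost is logarithmic by \eqref{eq:regular}. Averaging over time shifts then makes the profile constant.
\end{IEEEproof}

\begin{theorem}\label{thm:rate}
\begin{enumerate}
\item The function $\Lambda$ is convex, lower semicontinuous, and strictly positive. It is finite exactly on $\operatorname{int}D$.
\item There is a function $\varepsilon(r)\to0$ as $r\to\infty$, independent of $D$, such that $\Lambda(m)\le\varepsilon(r)$ whenever $D$ contains the ball of radius $r$ around $m$.
\item If $D$ is bounded, $\Lambda$ has a unique minimizer $m_D$. If $D$ is also centrally symmetric, $m_D$ is its center.
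\end{enumerate}
\end{theorem}

The complete proof is in Appendix \ref{app:rate}.
\begin{IEEEproof}[Sketch of Proof]
The main point is uniqueness. Two minimizers would share an optimal control. That control would confine the process to a smaller set at no extra cost, whereas the smaller set is exponentially less likely.
\end{IEEEproof}

\subsection{First Passage Time Analysis}
We can now state the main result.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, the following hold as $T\to\infty$.
\begin{enumerate}
\item Let $H<1/2$ and $y\in\operatorname{int}D$. Let $\mu$ minimize $|\sigma^\top A^{-1}\mu|$ over the subdifferential $\partial\Lambda(y)$. Then
\[
\log p(T)=-\Lambda(y)T+\tfrac12|\sigma^{\top}A^{-1}\mu|^2T^{2H}+o(T^{2H}).
\]
\item Let $H>1/2$, let $D$ be bounded, and let $y\in\R^d$. Then
\begin{align*}
\log p(T)={}&-\Lambda(m_D)T+o(T^{2-2H})\\
&-\tfrac12\kappa_H|\sigma^{-1}A(m_D-y)|^2T^{2-2H}.
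\end{align*}
\item If $D$ is bounded, the coefficient of the stretched exponential in 1) or 2) vanishes if and only if $y=m_D$. In that case
\[
\log p(T)=-\Lambda(m_D)T+O(\log^2T).
\]
If $D$ contains arbitrarily large balls, the coefficient in 1) is positive.
\item Conditionally on survival until time $T$, the average $T^{-1}\int_0^Tw_t\dd t$ converges in mean square to $y$ in case 1), and to $m_D$ in case 2).
\end{enumerate}
\end{theorem}

The complete proof is in Appendix \ref{app:main}.
\begin{IEEEproof}[Sketch of Proof]
Take $y=0$. On macroscopic profiles, Lemmas \ref{lem:control} and \ref{lem:key} reduce the problem to minimizing
\[
\int_0^T\Lambda(m_t)\dd t+\tfrac12\|q*m\|^2 .
\]
A profile of unit size and duration $T$ has energy $\|q*m\|^2$ of order $T^{2-2H}$. For $H>1/2$ this is cheap, so the profile moves to $m_D$ and pays the energy. For $H<1/2$ it is expensive. The profile then moves down the slope of $\Lambda$ by an amount of order $T^{2H-1}$, which gains a term of order $T^{2H}$.
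\end{IEEEproof}

\begin{remark}
In case 1), the first-order rate determines the second term. One only needs to know how the rate changes when the minimum is displaced. We do not prove that $\Lambda$ is differentiable everywhere, which is why the statement uses a subgradient.
\end{remark}

\begin{remark}
When the coefficient is nonzero, the tail identifies $H$. The sign of the correction says whether $H$ is below or above $1/2$, and its exponent is $2\min(H,1-H)$. No bound of the form $p(T)\asymp T^be^{-\lambda T}$ can then hold, whatever $b$ and $\lambda$ are.
\end{remark}

\section{Examples}
The examples below are consequences of the theorems; no numerical experiments are involved. In one dimension we write $A=a$.

\subsection{Short-Range Memory Prolongs Survival Behind a Barrier}
Let $D=(-\infty,b]$, $y<b$, and $H<1/2$. This is the single barrier of Kramers' problem. By Theorem \ref{thm:rate}, $\Lambda$ is convex and positive and tends to zero at $-\infty$. Its left derivative $\Lambda'_-(y)$ is therefore positive, and
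\[
\log p(T)=-\Lambda(y)T+\frac{\sigma^2\Lambda_-'(y)^2}{2a^2}\,T^{2H}+o(T^{2H}).
\]
Thus $e^{\Lambda(y)T}p(T)$ grows faster than every power of $T$.

\subsection{Long-Range Memory Hides the Position of the Minimum}
Let $D=[b_-,b_+]$ and $H>1/2$. Then
\begin{align*}
\log p(T)={}&-\lambda T+o(T^{2-2H})\\
&-\frac{\kappa_Ha^2}{2\sigma^2}\Big(\frac{b_-+b_+}{2}-y\Big)^2T^{2-2H}.
\end{align*}
The rate $\lambda$ depends on $b_-$, $b_+$, and $y$ only through the width $b_+-b_-$. It is unchanged even if the minimum lies outside the interval. Surviving paths are centered at the midpoint, wherever the minimum is.

\subsection{Impacts of Curvature and Momentum}
For $H>1/2$ and bounded $D$, the coefficient of $-T^{2-2H}$ equals $\frac12\kappa_H|\sigma^{-1}\nabla\mathcal L(m_D)|^2$. It measures the force needed to hold the weights at $m_D$. For an interval, it is quadratic in the curvature. If $D$ is centrally symmetric, it does not depend on $\rho$, so momentum leaves this term unchanged.

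\subsection{The Rate Is Not the Curvature}
Let $D=[-b,b]$, $y=0$, and $\rho=0$, as in the simulations of \cite{tan}. Theorem \ref{thm:main} gives $\log p(T)=-\Lambda(0)T+O(\log^2T)$. By Theorem \ref{thm:rate}, $\Lambda(0)<a$ when $b$ is large. Hence \eqref{eq:claim} fails for wide symmetric intervals, even as an upper bound.

\section{Conclusion and Future Work}
For a nondegenerate quadratic loss and a convex region, we obtained the two-term tail of the escape time in two regimes: short-range memory with an interior minimum, and long-range memory with a bounded region. Except at one position of the minimum at most, memory contributes a stretched exponential of known sign and exponent.

These are theorems about the model \eqref{eq:sde}. They do not assert that the noise of SGD is fractional. The function $\Lambda$ is given by a variational formula rather than in closed form. Nonquadratic losses, singular Hessians, and unbounded regions with $H>1/2$ are not covered and remain for future work.

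\appendices
\section{}\label{app:control}
\begin{IEEEproof}[Proof of Lemma \ref{lem:control}]
The Bou\'e--Dupuis formula \cite{boue} states that, for bounded measurable $\Theta$,
\begin{equation}
-\log\E e^{-\Theta(\dot W)}=\inf_v\{\E\Theta(\dot W+v)+c(v)\}. \label{eq:bd}
\end{equation}
A deterministic time change extends it from bounded intervals to a half-line $J$. Take $\Theta_n=n\min(1,\operatorname{dist}(X,\mathcal C))$. The left side increases to $-\log\PP(X\in\mathcal C)$, so every feasible control costs at least this much.

Suppose that the limit is finite, and choose $v_n$ within $1/n$ of the infimum in \eqref{eq:bd}. Then $\limsup c(v_n)\le-\log\PP(X\in\mathcal C)$. Also, $\operatorname{dist}(X+\mathsf Lv_n,\mathcal C)$ tends to zero in probability. It is bounded in $L^2$, so it tends to zero in $L^1$. Both $c(v)$ and $\E\operatorname{dist}(X+\mathsf Lv,\mathcal C)$ are convex and continuous in $v$. Hence any weak limit point of $(v_n)$ is feasible and optimal.

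Let $\nu$ be the law of $\dot W+v$ at a minimizer. Let $\gamma$ be the law of $\dot W$, and let $\gamma_{\mathcal C}$ be its conditional law given $X\in\mathcal C$. By \eqref{eq:bd} and the dual formula for relative entropy, $\mathrm{KL}(\nu|\gamma)\le c(v)$. Since $\nu$ is carried by the conditioning event,
\[
\mathrm{KL}(\nu|\gamma)=\mathrm{KL}(\nu|\gamma_{\mathcal C})-\log\PP(X\in\mathcal C).
\]
Therefore $\nu=\gamma_{\mathcal C}$.

Finally, let $\|k\|=1$. Under $\gamma_{\mathcal C}$, the density of $\langle k,\dot W\rangle$ is proportional to the standard normal density times
\[
s\mapsto\PP(X\in\mathcal C\mid\langle k,\dot W\rangle=s).
\]
This function is log-concave, because Gaussian measures are log-concave \cite{bogachev}. Such a density has variance at most one by the Brascamp--Lieb inequality \cite{bl}. This gives \eqref{eq:regular} for $v-\E v$.
\end{IEEEproof}

\section{}\label{app:key}
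We need three auxiliary lemmas. Constants $C$ in this appendix depend only on $H,A,\sigma,\rho$, and $\chi$. We use repeatedly that the pairs (profile, piece) on a fixed interval form a closed convex set.

\begin{lemma}[Restriction]\label{lem:restrict}
Let $v$ be a centered control on an interval containing the compact interval $J$. Suppose that almost surely
\[
m+U+g*[\one_J(\dot W+v)]\in D\quad\text{on }J.
\]
Here $m$ is deterministic and continuous, and $U$ is a centered integrable continuous process determined by the increments of $W$ before $J$. Let $\mathcal F_J$ be generated by the increments within $J$. Then $v_J=\one_J\E[v\mid\mathcal F_J]$ is a piece with profile $m$, and $c(v_J)\le\frac12\E\int_J|v|^2$. If $v$ is regular, so is $v_J$.
\end{lemma}
\begin{IEEEproof}
Independence of future increments shows that $v_J$ is adapted. Conditional expectation given $\mathcal F_J$ removes $U$, preserves membership in the closed convex set $D$, and does not increase second moments.
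\end{IEEEproof}

We will combine restriction with \emph{averaging}. Suppose that the lemma applies on $[s,s+S]$ for every $s$ in an interval of length $N$. Translate each restricted piece to $[0,S]$, by regarding it as the same functional of the increments there. The result depends weakly continuously on $s$. Its average over $s$ is a piece whose profile is the average of $m(s+\cdot)$. This operation is linear in $v$, and its output has cost at most
\begin{equation}
(S/N)\,c(v). \label{eq:avg}
\end{equation}

\begin{lemma}[Cutoff]\label{lem:cutoff}
There is a causal linear operator $K$ on $L^2(\R;\R^d)$, with values supported in $[0,\infty)$, such that
\begin{gather}
\chi\cdot(g*f)=g*(\chi f+Kf), \label{eq:comm}\\
\|Kf\|+\|(1+t)(Kf)'\|_{L^2(0,\infty)}\le C\|f\|. \label{eq:Kbound}
\end{gather}
For $L\ge2$, its Hilbert--Schmidt norm as a map from $L^2(-L,\infty)$ to $L^2(L,\infty)$ is at most $C$.
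\end{lemma}
\begin{IEEEproof}
For smooth compactly supported $f$, we have $q*(\chi\cdot(g*f))=\chi f+K_1f+K_2f$, where
\begin{align*}
K_1f&=I^{-\alpha}(\chi I^\alpha f)-\chi f,\\
K_2f&=c_H^{-1}\sigma^{-1}I^{-\alpha}\phi,\\
\phi&=(\chi'+\rho\chi'')(g*f)+2\rho\chi'\,(g*f)'.
\end{align*}
Set $K=K_1+K_2$. Once the bounds are proved, \eqref{eq:comm} extends to all $f\in L^2$ by continuity.

\emph{The operator $K_1$.} For $t,u>0$,
\[
\frac{\sin\pi\alpha}{\pi}\int_0^t\frac{(t-r)^\alpha(u/r)^\alpha}{r+u}\dd r=(t+u)^\alpha-u^\alpha .
\]
This follows by expanding in $t/u$, using beta integrals, and continuing analytically. For $t>b$, define
\[
C_bf(t)=\frac{\sin\pi\alpha}{\pi}\int_{-\infty}^b\Big(\frac{b-s}{t-b}\Big)^{\alpha}\frac{f(s)}{t-s}\dd s,
\]
and set $C_bf(t)=0$ for $t\le b$. The identity gives
\[
\int_b^tI^\alpha f=I^{1+\alpha}(\one_{(b,\infty)}f+C_bf)(t),\qquad t>b.
\]
Thus $I^{-\alpha}(\one_{(b,\infty)}I^\alpha f)=\one_{(b,\infty)}f+C_bf$. Integrating against $\chi'(b)\dd b$ yields $K_1=\int_0^1\chi'(b)C_b\,\dd b$.

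In the variables $t-b$ and $b-s$, the kernel of $C_b$ is homogeneous of degree $-1$. It is bounded on $L^2$ by Schur's test, since $\int_0^\infty u^{\alpha-1/2}(1+u)^{-1}\dd u<\infty$. Applying $(t-b)\partial_t$ multiplies the kernel by a factor of modulus at most $2$. This bounds $\|K_1f\|$, and also the weighted derivative on $(2,\infty)$. The Hilbert--Schmidt bound follows from
\[
\int_{L-1}^\infty\int_0^{L+1}u^{2\alpha}t^{-2\alpha-2}\dd u\,\dd t\le C.
\]

It remains to bound the derivative on $(0,2)$. For $s<t$, the kernel of $K_1$ is
\[
k(t,s)=\frac{\sin\pi\alpha}{\pi}\int_0^1\chi'(s+\theta(t-s))\Big(\frac{\theta}{1-\theta}\Big)^\alpha\dd\theta .
\]
Both $k$ and $\partial_tk$ are bounded. If $t\in[0,2]$ and $s\le-2$, the integrand vanishes unless $1-\theta\le2/|s|$. Both are then $O(|s|^{\alpha-1})$, which is square integrable at infinity. Hence
\[
(K_1f)'(t)=k(t,t)f(t)+\int_{-\infty}^t\partial_tk(t,s)f(s)\dd s
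\]
has $L^2(0,2)$ norm at most $C\|f\|$.

\emph{The operator $K_2$.} Split $g*f$ at frequency $|\omega|=1$. The low-frequency part and each of its derivatives are uniformly bounded by a multiple of $\|f\|$, since $|\omega|^{-\alpha}$ is locally square integrable. The high-frequency part has Sobolev norm of order $\deg P+\alpha$ at most $C\|f\|$.

Therefore $\phi$, which is supported in $[0,1]$, has Sobolev norm of order $1+\alpha$ at most $C\|f\|$. As $2\alpha>-1$, it follows that $\|K_2f\|+\|(K_2f)'\|\le C\|f\|$. For $t\ge2$, the kernel of $I^{-\alpha}$ gives
\[
|K_2f(t)|+t|(K_2f)'(t)|\le Ct^{-1-\alpha}\|f\| .
\]
This proves both remaining bounds.
\end{IEEEproof}

The operator $K$ is Hilbert--Schmidt when its output is restricted to a bounded interval, as the next proof shows. It can therefore be applied to white noise, and \eqref{eq:comm} remains valid.

\begin{lemma}[Gluing]\label{lem:glue}
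Let $t_1<\dots<t_{n+1}$ have gaps at least $2$. Put
\[
J_j=[t_j,t_{j+1}+1],\qquad\chi_j=\chi(\cdot-t_j)-\chi(\cdot-t_{j+1}),
\]
and let $L\ge\max_j|J_j|$. Let $v_j$ be a regular control on $J_j$, and put $\xi_j=\one_{J_j}(\dot W+v_j)$. Then there is a centered adapted process $V$ such that
\begin{gather}
\sum_j\chi_j\cdot(g*\xi_j)=g*\Big(\sum_j\chi_j\dot W+V\Big), \label{eq:glue}\\
c(V)\le\sum_j\big[c(v_j)+C\log L\,\log(2+c(v_j))\big]. \label{eq:gluecost}
\end{gather}
One may also include a regular control $v_0$ on $J_0=(-\infty,t_1+1]$, with $\chi_0=1-\chi(\cdot-t_1)$. The cost of $V$ is then computed on $(-\infty,t_1+L]$.
\end{lemma}
\begin{IEEEproof}
We begin with two moment bounds. Let $\xi$ be one of the $\xi_j$, and let $u$ be a random element of $L^2$ with $\E\langle k,u\rangle^2\le4\|k\|^2$ for all $k$. We claim that
\begin{align}
\E\|K\xi\|^2_{L^2(0,L)}&\le C\log L, \label{eq:hs}\\
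\big|\E\langle u,K\xi\rangle_{L^2(0,L)}\big|&\le C\log L\,\log(2+c(u)). \label{eq:cross}
\end{align}

Put $b=\log(1+L)$. The map $F\mapsto e^{x/2}F(e^x-1)$ is unitary from $L^2(0,L)$ to $L^2(0,b)$. By \eqref{eq:Kbound}, it sends $Kf$ to a function whose derivative has norm at most $C\|f\|$. Let $(\varphi_i)_{i\ge0}$ be the pullback of the cosine basis of $L^2(0,b)$, taken in each coordinate. Integration by parts gives
\[
\|K^*\varphi_i\|\le C\min(1,b/i).
\]
By \eqref{eq:regular}, the same bound holds for the $L^2(\PP)$ norm of $\langle\varphi_i,K\xi\rangle$. Summing the squares proves \eqref{eq:hs}.

For \eqref{eq:cross}, expand in this basis. Use $\E\langle\varphi_i,u\rangle^2\le4$ for $i\le N$, and Cauchy--Schwarz for $i>N$. The result is at most
\[
Cb(1+\log N)+Cb\sqrt{c(u)/N}.
\]
Taking $N=\lceil1+c(u)\rceil$ proves the claim.

Let $K^{t}$ be $K$ translated to the cut point $t$. Put $r_j=(K^{t_j}-K^{t_{j+1}})\xi_j$ for $j\ge1$, and $r_0=-K^{t_1}\xi_0$ if $v_0$ is present. By \eqref{eq:comm}, the identity \eqref{eq:glue} holds with
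\[
V=\sum_j\chi_jv_j+\sum_jr_j .
\]
This process is centered, and it is adapted by causality.

Since $\chi_j\ge0$ and $\sum\chi_j\le1$, the first sum costs at most $\sum c(v_j)$. By \eqref{eq:hs} and the last assertion of Lemma \ref{lem:cutoff}, $\E\|r_j\|^2\le C\log L$. For $r_0$, only \eqref{eq:hs} is needed, because the time range is restricted.

The pairs $(v_i,r_i)$ and $(v_j,r_j)$ are independent and centered when $|i-j|\ge2$. Separating even and odd indices gives
\[
\E\Big\|\sum_jr_j\Big\|^2\le2\sum_j\E\|r_j\|^2 .
\]
For the same reason, $\E\langle\chi_iv_i,r_j\rangle=0$ when $|i-j|\ge2$. For $|i-j|\le1$, apply \eqref{eq:cross} with $2L$ in place of $L$ and $u=\chi_iv_i$. This $u$ is admissible because $v_i=\xi_i-\dot W$ on $J_i$. Adding the estimates proves \eqref{eq:gluecost}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:key}]
1) Take $J=[0,S]$. Consider all controls $v$, centered or not, for which $m+g*[\one_J(\dot W+v)]$ stays in $D$. On this closed convex set, let $v_n$ minimize $c(v)+\frac n2\|\E v\|^2$. The minimum is at most $\psi_S(m)$.

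Put $h_n=n\E v_n$. The convex functional $c(v+h_n)$ has the same gradient at $v_n$, so $v_n$ minimizes it too. Thus $v_n+h_n$ is a minimizer in Lemma \ref{lem:control} for the process $m+g*[\one_J(\dot W-h_n)]$. It follows that $v_n-\E v_n$ is regular.

Now $\E v_n\to0$, and regular controls form a closed convex set. Any weak limit point of $(v_n)$ is therefore a regular piece with cost at most $\psi_S(m)\le S\Lambda(m)$.

2) Take $J=[0,\ell]$ and $t_j=(j-1)(\ell-1)$. Let $v_j$ be the translate of $v$ to $J_j$, and apply Lemma \ref{lem:glue}. On $[1,t_{n+1}]$ we have $\sum\chi_j=1$, so convexity gives
\[
M+g*\Big(\sum_j\chi_j\dot W+V\Big)\in D,\quad M=\sum_j\chi_j\,m(\cdot-t_j).
\]
On this interval $M$ has period $\ell-1$ and average $m_J$.

Fix $S>0$. Restrict to $[s,s+S]$, and average over $s\in[1,1+n'(\ell-1)]$, where $n'=n-\lceil(S+1)/(\ell-1)\rceil$. The resulting profile is the constant $m_J$. By \eqref{eq:avg} and \eqref{eq:gluecost},
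\[
\frac{\psi_S(m_J)}{S}\le\frac{n\,[c(v)+C\log\ell\,\log(2+c(v))]}{n'(\ell-1)} .
\]
Let $n\to\infty$, and then take the supremum over $S$.
\end{IEEEproof}

\section{}\label{app:rate}
\begin{IEEEproof}[Proof of Theorem \ref{thm:rate}]
Write $R=g*(\one_{[0,\infty)}\dot W)$.

1) Each $\psi_S$ is convex, and it is lower semicontinuous by weak compactness. The same properties hold for $\Lambda$.

For $\theta\ne0$, the Gaussian process $\theta\cdot R$ is not identically zero on $[0,S]$. Indeed, every smooth function supported in $(0,S)$ has the form $g*f$ with $f\in L^2(0,\infty)$. Since $D$ lies in a half-space, Lemma \ref{lem:control} gives
\[
\psi_S(m)\ge-\log\PP(m+R\in D\text{ on }[0,S])>0 .
\]

If $m\notin\operatorname{int}D$, choose $\theta\ne0$ with $\theta\cdot(x-m)\le0$ for all $x\in D$. For a piece with profile $m$, the $\theta$-component of the fluctuation is centered and nonpositive, so it vanishes. But $\PP(\theta\cdot R\equiv0\text{ on }[0,S])=0$, so Lemma \ref{lem:control} rules out such a piece. Thus $\Lambda(m)=\infty$.

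Suppose instead that $D$ contains the ball of radius $r$ around $m$. The event $\{|R|\le r\text{ on }[0,\ell]\}$ has positive probability, as does every centered ball of a centered Gaussian measure. Its optimal control is centered by symmetry. It is therefore a regular piece with profile $m$ and cost
\[
c_{r,\ell}=-\log\PP(|R|\le r\text{ on }[0,\ell]).
\]
Lemma \ref{lem:key} gives
\[
\Lambda(m)\le\varepsilon(r):=\inf_{\ell\ge3}\frac{c_{r,\ell}+C\log\ell\,\log(2+c_{r,\ell})}{\ell-1}<\infty .
\]

2) For fixed $\ell$, we have $c_{r,\ell}\to0$ as $r\to\infty$. Letting $r\to\infty$ and then $\ell\to\infty$ shows that $\varepsilon(r)\to0$.

3) By compactness, $\Lambda$ attains its minimum $\lambda$. Suppose that $m_0+\Delta$ and $m_0-\Delta$ are both minimizers, with $\Delta\ne0$. Put
\[
D'=(D+\Delta)\cap(D-\Delta).
\]

Take regular pieces $v^\pm$ on $[0,\ell]$ with profiles $m_0\pm\Delta$ and costs at most $\lambda\ell$. Their midpoint is a regular piece, so it costs at least $\lambda\ell-O(\log^2\ell)$ by Lemma \ref{lem:key}. The parallelogram identity gives $c(v^+-v^-)=O(\log^2\ell)$.

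Fix an integer $S$. Restrict both pieces to $[s,s+S]$, and average over $s\in[0,\ell-S]$. By \eqref{eq:avg}, the resulting pieces cost at most $\lambda S\ell/(\ell-S)$, and their difference tends to zero as $\ell\to\infty$. They have a common weak limit point, which is a piece for both profiles and costs at most $\lambda S$. Lemma \ref{lem:control} now gives
\begin{equation}
\PP(m_0+R\in D'\text{ on }[0,S])\ge e^{-\lambda S}. \label{eq:u1}
\end{equation}

Next, consider the optimal control for the event that $m_0+R$ stays in $D$. Its cost is at most $\lambda S$, and its centered part is a regular piece with some profile. Lemma \ref{lem:key} therefore gives
\begin{equation}
\PP(m_0+R\in D\text{ on }[0,S])\le e^{-\lambda S+O(\log^2S)}. \label{eq:u2}
\end{equation}
We show that these two bounds are incompatible.

Choose a smooth $e$ supported in $(0,1)$, with $\int e=0$ and $\max|e|=1$. Put $e_j=e(\cdot-j)\Delta$ for $0\le j<S$. The function $e$ is the derivative of a smooth function supported in $(0,1)$. Plancherel's theorem and the disjointness of the supports therefore give
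\[
\Big\|q*\sum_ja_je_j\Big\|^2\le C\sum_ja_j^2
\]
for all real $a_j$, uniformly in $S$.

Consequently, for some $\delta>0$ independent of $S$, the operator
\[
B=\mathrm I-\delta^2\sum_j(q*e_j)\otimes(q*e_j)
\]
is nonnegative on $L^2(0,\infty)$. Comparing covariances shows that $R$ has the law of
\[
R'+\delta\sum_j\zeta_je_j,\qquad R'=g*(B^{1/2}\dot W).
\]
Here the $\zeta_j$ are independent standard normal variables, independent of $R'$. The process $R'$ is continuous because $B^{1/2}-\mathrm I$ has finite rank.

Given $R'$, the event in \eqref{eq:u1} has the form $\bigcap_j\{\zeta_j\in I_j\}$. Each $I_j$ is an interval, possibly empty, of length at most $\operatorname{diam}D/(\delta|\Delta|)$. Its Gaussian measure is thus at most $\Phi(x_0)<1$ for a fixed $x_0$, where $\Phi$ is the normal distribution function.

Since $D'+[-1,1]\Delta\subset D$, the event in \eqref{eq:u2} occurs whenever $\zeta_j\in I_j+[-1/\delta,1/\delta]$ for all $j$. By Gaussian isoperimetry \cite{bogachev} and the concavity of $\log\Phi$, each enlargement multiplies the probability by at least
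\[
\eta=\Phi(x_0+1/\delta)/\Phi(x_0)>1 .
\]
The probability in \eqref{eq:u2} is therefore at least $\eta^Se^{-\lambda S}$. This is a contradiction for large $S$, so the minimizer is unique.

Finally, if $D=2x-D$, reflecting $W$ and the control shows that $\Lambda(2x-m)=\Lambda(m)$. Uniqueness then gives $m_D=x$.
\end{IEEEproof}

\section{}\label{app:main}
\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Translate so that $y=0$. Constants may now depend on all fixed data, but not on $T$.

\emph{Step 1: Representation and scaling.} For $t\ge0$, write
\[
w=w^0+\mathcal G\dot W,\qquad\mathcal Gf=g*f-\mathcal Nf .
\]
For the stationary solution, $w^0=0$ and $\mathcal N=0$. For the deterministic start, $w^0$ and $\mathcal Nf$ solve the homogeneous equation $P(\dd/\dd t)x=0$. The first has the initial data of $w$, and the second has those of $g*f$ at time zero.

Thus $w^0$ decays exponentially. The function $\mathcal Nf$ is a finite sum of smooth, exponentially decaying functions, whose coefficients are bounded linear functionals of $f|_{(-\infty,0)}$.

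For $\theta\in\R^d$,
\begin{multline}
\Var\int_0^Th_*(t/T)\,\theta\cdot w_t\,\dd t\\
=T^{2H}\big(|\sigma^\top A^{-1}\theta|^2\mathcal V(h_*)+o(1)\big). \label{eq:s1}
\end{multline}
If $f$ is bounded, $\hat f$ is locally integrable, and $\mathcal E(f)<\infty$, then
\begin{multline}
\big\|q*\big(\theta\,[f(\cdot/T)*\chi']\big)\big\|^2\\
=T^{2-2H}\big(|\sigma^{-1}A\theta|^2\mathcal E(f)+o(1)\big), \label{eq:s2}
\end{multline}
where $q$ acts as a Fourier multiplier.

Both formulas follow from Plancherel's theorem, the substitution $\omega\mapsto\omega/T$, and dominated convergence. Indeed, $P(i\omega)^{-1}$ and $P(i\omega)\widehat{\chi'}(\omega)$ are bounded and continuous, with values $A^{-1}$ and $A$ at zero. In \eqref{eq:s1}, the term $\mathcal N\dot W$ contributes a standard deviation $O(1+T^\alpha)=o(T^H)$.

\emph{Step 2: A lower bound on survival.} Let $f$ be as in \eqref{eq:s2}, with a constant value $f_j$ on $((j-1)/n,j/n)$ for $1\le j\le n$. Let $b_T\in\R^d$ be bounded in $T$. Assume that the points $m_j=f_jb_T$ stay in a compact subset of $\operatorname{int}D$. Put $\tilde m=b_T[f(\cdot/T)*\chi']$. We claim that, for large $T$,
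\begin{multline}
-\log p(T)\le\frac Tn\sum_{j=1}^n\Lambda(m_j)\\
+\tfrac12\big(\|q*\tilde m\|+C\big)^2+C\log^2T, \label{eq:lower}
\end{multline}
where $C$ may depend on $f$ and $n$.

Take $t_1=1$, and $t_j=(j-1)T/n$ for $2\le j\le n+1$. On each $J_j$ with $j\ge1$, choose a regular piece $v_j$ with profile $m_j$ and cost at most $(T/n+1)\Lambda(m_j)$.

In the stationary case, fix any $w_0\in\operatorname{int}D$. In both cases, choose $r>0$ so that $D$ contains the ball of radius $r$ around $w_0$. Let $v_0$ be the optimal control on $J_0=(-\infty,2]$ for the event $\{|\mathcal G\dot W|\le r\text{ on }[0,2]\}$. By symmetry it is regular, and its cost is a finite constant.

Apply Lemma \ref{lem:glue} with $L=T+1$ to obtain $V$. Put
\[
V'=q*\big((1-\chi_0)\mathcal N\xi_0\big).
\]
This process is centered, is supported in $[1,\infty)$, and has bounded cost. It depends only on the increments of $W$ before time zero, so it is independent of $(v_j,r_j)$ for $j\ge1$. Hence
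\[
\E\langle V,V'\rangle=\E\langle\chi_0v_0+r_0,V'\rangle=O(\sqrt{\log T})
\]
on $(-\infty,T]$.

On that interval $\sum_{j\ge0}\chi_j=1$, and $V+V'=v_0$ before time $1$. By \eqref{eq:glue}, on $[0,T]$ we have
\[
\mathcal G(\dot W+V+V')=\chi_0\,\mathcal G\xi_0+\sum_{j\ge1}\chi_j\cdot(g*\xi_j).
\]

It remains to supply the mean. Let $\beta=\chi(\cdot+2)\chi_0$, and put
\[
m=\tilde m+\beta\,(w_0-\tilde m),\qquad\bar v=q*m .
\]
On $[0,T]$, we have $m=\chi_0w_0+\sum_{j\ge1}\chi_jm_j$. Also, $m=w_0$ near time zero. It follows that $w^0+\mathcal G\bar v=m$ for either initial condition. The function $m-\tilde m$ is supported in $[-2,2]$, with each derivative bounded uniformly in $T$. Hence $\|\bar v\|\le\|q*\tilde m\|+C$.

Under the control $\bar v+V+V'$, the solution on $[0,T]$ is
\[
\chi_0\,(w_0+\mathcal G\xi_0)+\sum_{j\ge1}\chi_j\,(m_j+g*\xi_j).
\]
It lies in $D$ by convexity. The deterministic and centered parts of the control are orthogonal. Lemma \ref{lem:control} and \eqref{eq:gluecost} now give \eqref{eq:lower}.

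\emph{Step 3: The lower bound for $H>1/2$.} Take $n=1$, $f=f_*$, and $b_T=m_D$. Then \eqref{eq:s2} and \eqref{eq:lower} give
\begin{multline}
-\log p(T)\le\Lambda(m_D)T\\
+\tfrac12\kappa_H|\sigma^{-1}Am_D|^2T^{2-2H}+o(T^{2-2H}). \label{eq:lowerlong}
\end{multline}

\emph{Step 4: The lower bound for $H<1/2$.} Put $\Sigma=A^{-1}\sigma\sigma^\top A^{-1}$ and $\gamma^2=\mu\cdot\Sigma\mu$. By the choice of $\mu$, every $\nu\in\partial\Lambda(0)$ satisfies $\nu\cdot\Sigma\mu\ge\gamma^2$. The one-sided derivative of $\Lambda$ at zero in the direction $-\Sigma\mu$ is therefore
\[
\max_{\nu\in\partial\Lambda(0)}(-\nu\cdot\Sigma\mu)=-\gamma^2 .
\]

Take $b_T=-T^{2H-1}\Sigma\mu$. Let $f$ be a compactly supported step function on the grid $n^{-1}\mathbf Z$ that is nonnegative on $(0,1)$. Then
\[
\Lambda(m_j)=\Lambda(0)-\gamma^2f_jT^{2H-1}+o(T^{2H-1}).
\]
Since $|\sigma^{-1}A\Sigma\mu|^2=\gamma^2$, formulas \eqref{eq:s2} and \eqref{eq:lower} give
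\[
\limsup_{T\to\infty}\frac{-\log p(T)-\Lambda(0)T}{T^{2H}}\le-\gamma^2\Big(\int_0^1f-\tfrac12\mathcal E(f)\Big).
\]

The function $f_*$ belongs to $L^{1/(1-H)}(\R)$. By the Hardy--Littlewood--Sobolev inequality \cite{liebloss}, $\mathcal E$ is continuous on this space. Truncated grid averages of $f_*$ converge to $f_*$ in this space and are nonnegative on $(0,1)$. Along them, the right side tends to $-\gamma^2/2$. This is the required lower bound on $p(T)$.

\emph{Step 5: An upper bound on survival.} We now know that $-\log p(T)=O(T)$. Let $v$ be the optimal control on $(-\infty,T]$ for survival. Put $\bar v=\E v$ and $m=w^0+\mathcal G\bar v$. By Lemma \ref{lem:control}, $m$ is the conditional mean of $w$ given survival, $v-\bar v$ is regular, and
\[
-\log p(T)=\tfrac12\|\bar v\|^2+c(v-\bar v).
\]

Divide $[0,T]$ into $n$ equal intervals $J^1,\dots,J^n$, with $n$ fixed. By Lemma \ref{lem:restrict}, $v-\bar v$ restricts on each interval to a regular piece with profile $m$. The costs of these pieces sum to at most $c(v-\bar v)$. Lemma \ref{lem:key} gives
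\begin{multline}
-\log p(T)\ge\Big(\frac Tn-1\Big)\sum_{j=1}^n\Lambda(m_{J^j})\\
+\tfrac12\|\bar v\|^2-Cn\log^2T. \label{eq:upper}
\end{multline}
Moreover, for every deterministic $u\in L^1(0,T)$, Cauchy--Schwarz gives
\begin{equation}
\Big|\int_0^Tu\cdot(m-w^0)\Big|\le\|\bar v\|\Big(\Var\int_0^Tu\cdot w\Big)^{1/2}. \label{eq:cs}
\end{equation}
The variance here is unconditional.

\emph{Step 6: The upper bound for $H<1/2$.} Take $n=1$, $J=[0,T]$, and $u=\chi_J\mu$. The subgradient inequality gives
\[
(T-1)\Lambda(m_J)\ge(T-1)\Lambda(0)+\int u\cdot m .
\]
Replacing $\chi_J$ by $\one_J$ changes the standard deviation of $\int u\cdot w$ by $O(1)$. Its variance is therefore $(\gamma^2+o(1))T^{2H}$ by \eqref{eq:s1}. Also, $\int u\cdot w^0=O(1)$.

Insert \eqref{eq:cs} into \eqref{eq:upper}, and minimize over the value of $\|\bar v\|$. This yields
\[
-\log p(T)\ge\Lambda(0)T-\tfrac12\gamma^2T^{2H}+o(T^{2H}).
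\]
Together with Step 4, this proves assertion 1).

\emph{Step 7: The upper bound for $H>1/2$.} For fixed $n$, comparing \eqref{eq:upper} with \eqref{eq:lowerlong} shows that $\Lambda(m_{J^j})\to\Lambda(m_D)$ for each $j$. By compactness, lower semicontinuity, and uniqueness of the minimizer, $m_{J^j}\to m_D$.

The profile $m$ takes values in the bounded set $D$. Since $n$ is arbitrary and step functions are dense in $L^1$,
\begin{equation}
\frac1T\int_0^Th(t/T)\,m_t\,\dd t\to m_D\int_0^1h,\quad h\in L^1(0,1). \label{eq:weak}
\end{equation}

Suppose that $m_D\ne0$, and put $\theta=A(\sigma\sigma^\top)^{-1}Am_D$. Then
\[
\theta\cdot m_D=|\sigma^\top A^{-1}\theta|^2=|\sigma^{-1}Am_D|^2 .
\]
Apply \eqref{eq:cs} with $u=h_*(\cdot/T)\theta$. The contribution of $w^0$ is $O(T^\alpha)=o(T)$. Using \eqref{eq:s1}, \eqref{eq:weak}, and $\int h_*=\mathcal V(h_*)=\kappa_H$, we obtain
\[
\|\bar v\|^2\ge\big(\kappa_H|\sigma^{-1}Am_D|^2+o(1)\big)T^{2-2H}.
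\]
This bound is trivial if $m_D=0$. Insert it into \eqref{eq:upper} with $n=1$, and use $\Lambda\ge\Lambda(m_D)$. The result matches \eqref{eq:lowerlong} and proves assertion 2).

\emph{Step 8: Assertions 3) and 4).} The coefficient in 1) vanishes exactly when $0\in\partial\Lambda(y)$, that is, when $y$ minimizes $\Lambda$. For bounded $D$, this means $y=m_D$. If $D$ contains arbitrarily large balls, Theorem \ref{thm:rate} shows that $\Lambda$ is positive with infimum zero, so it has no minimizer. The coefficient in 2) vanishes exactly when $y=m_D$.

If $y=m_D=0$, use \eqref{eq:lower} with $f=0$ and \eqref{eq:upper}, both with $n=1$. They give the error $O(\log^2T)$. This proves 3).

By \eqref{eq:regular}, conditioning on survival does not increase the variance of a linear functional of the noise. The unconditional variance of $T^{-1}\int_0^Tw$ tends to zero, so it suffices to consider its conditional mean. For $H>1/2$, this mean tends to $m_D$ by \eqref{eq:weak}. For $H<1/2$, we have $\|\bar v\|=O(\sqrt T)$. Then \eqref{eq:s1} and \eqref{eq:cs} give $|\int_0^Tm|=O(T^{H+1/2})=o(T)$. This proves 4).
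\end{IEEEproof}

\end{document}
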